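# Meanshift Shape Formation Is Reflected Diffusion: Limit Dynamics and Formation Time of Dense Swarms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The meanshift controller based on a discrete mass distribution is known to drive a swarm to the critical set of an error metric. We ask how the swarm travels there and how long the formation takes, and we answer both questions for dense swarms and narrow kernels. The shape is a finely sampled, smooth, connected domain in dimension at most three, and it may be non-convex. The mass estimates are exact, repulsion and saturation are inactive, and the robots start independently from a positive Lipschitz density on the shape. First, we prove that the mass distribution follows the heat equation with a reflecting boundary, or a Fokker–Planck equation if the sample points are non-uniform. The error bound is algebraic and uniform in time, and the reflection appears although the controller has no boundary rule. Second, we show that the metric approaches its global minimum up to a vanishing error. We compute the formation time to leading order and find that it does not depend on the number of robots. The results also cover the expectation-maximization (EM) iteration for an equal-weight Gaussian mixture with fixed variance. The main tool is an estimate that controls the gaps in the swarm through its force balance.

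**Index Terms**—Shape formation, meanshift control, diffusion limit, formation time, EM algorithm.

## I. Introduction

Distribution-based control lets a robot swarm form a shape without assigning a goal to each robot. Building on meanshift exploration [2], Cai *et al.* [1] represent the shape by sample points and attach a Gaussian mass to each point. Every robot moves toward nearby points of low mass. They prove that the swarm converges to the critical set of an error metric $F$, and that the robots enter the shape if it is convex.

These guarantees do not determine the final density of the swarm or the time needed to reach it. Other distribution-based controllers are designed from a diffusion equation, which supplies this information at the continuum level [3]–[5]. The meanshift controller was not designed in this way. It is therefore natural to ask whether it obeys a macroscopic law at all. Two challenges stand in the way.

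The first challenge is to pass from robots to a density. Such limits are known for blob methods and related particle systems [6], [7]. The coverage algorithm of [8] converges to a weighted porous medium equation on a convex domain and a bounded time interval. It uses a confining potential and exponentially accurate initial data. The heat equation on the whole space is treated in [9], [10]. More recently, [11] obtained rates for a nonlocal transport equation with a singular kernel, and [12] treated an implicit scheme in which the number of particles per kernel volume diverges. A related limit for one-dimensional quantization appears in [13]. These results do not apply to the meanshift controller, which divides by the mass and then normalizes each robot's command separately. The weights are unbounded where the swarm has a gap. The resulting error is quadratic in the local cost of the gap, whereas $F$ controls only its first power.

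The second challenge is the non-convexity of $F$. The controller is a continuous-time form of EM [14] for an equal-weight Gaussian mixture, and such likelihoods can have poor local maxima [15]. The recent global results [16], [17] assume that the data come from a finite Gaussian mixture, either well separated or univariate and fitted with free weights. The uniform distribution on a shape is not of this kind.

This paper addresses both challenges under Assumptions 1–3 below. These require a smooth connected shape in dimension at most three, the pure meanshift command, and an initial density that is positive on the whole shape. The contributions are the following.

1) We prove that the mass distribution stays close, for all time, to a diffusion reflected at the boundary, provided that it starts close in relative entropy (Theorem 1). The same proof covers the sampled controller and EM. In particular, $F$ ends near its global minimum.

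2) For random starts, we determine the formation time to leading order (Theorem 2). We also show that two of our hypotheses, a dense swarm and closeness in entropy, cannot simply be dropped (Theorem 3).

3) We prove a quadratic estimate for the gaps in a swarm (Lemma 5). It rests on a matrix inequality that holds in dimensions one, two and three.

The overall scheme is the relative entropy, or modulated energy, method [18], [19], combined with the variational view of EM [14]. Lemma 5 adapts an idea of Cordes [20]. The principle that a force balance improves integrability also appears in the work of Serre [21].

Section II sets up the model, and Section III introduces the quantities used in the analysis. Section IV proves the diffusion limit. Section V draws its consequences, and Section VI concludes.

## II. Problem Formulation and Overview

### A. Robot Model

Consider $n$ robots $p_1,\dots,p_n$ and $m$ sample points $q_1,\dots,q_m$ in $\mathbb R^d$, where $d\in\{1,2,3\}$. The masses and the metric of [1] are

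$$P_k=\frac1n\sum_{i=1}^n e^{-\beta|q_k-p_i|^2},\qquad F=-\frac1m\sum_{k=1}^m\ln P_k-\frac12\ln m .$$

Let $\varepsilon=(2\beta)^{-1/2}$ be the kernel width, and let $\phi_\varepsilon$ be the centered Gaussian density with covariance $\varepsilon^2I$. Write $\mu$ for the empirical measure of the robots, and define

$$f=\mu*\phi_\varepsilon,\qquad w_i(x)=\frac{\phi_\varepsilon(x-p_i)}{nf(x)},\qquad \bar q_i=\frac{\sum_k w_i(q_k)q_k}{\sum_k w_i(q_k)} .$$

Since $P_k=(2\pi\varepsilon^2)^{d/2}f(q_k)$, we call $f$ the mass distribution. The meanshift command of [1] is $\dot p_i=(\sigma_1/m)(\bar q_i-p_i)$, with gain $\sigma_1>0$. In the slow time $s=\sigma_1t/(2\beta m)$, it reads

$$\frac{dp_i}{ds}=v_i:=\frac{\bar q_i-p_i}{\varepsilon^2}. \tag{1}$$

We also study the sampled controller

$$p_i(s+\tau)=p_i(s)+\tau v_i(s),\qquad 0<\tau\le\varepsilon^2 . \tag{2}$$

For $\tau=\varepsilon^2$, this is the EM update $p_i\leftarrow\bar q_i$, which is also the inner step of [1, Algorithm 1].

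**Assumption 1.** The shape $S$ is a bounded connected open set with smooth boundary. The target $\rho_*$ is a smooth positive probability density on $\bar S$. The sample points lie in $\bar S$, and $S$ has a partition into $m$ cells of $\rho_*$-mass $1/m$ such that every point of the $k$th cell is within distance $h$ of $q_k$.

Uniform sampling corresponds to constant $\rho_*$. We measure the sampling error by $\eta=h/\varepsilon^2=2\beta h$. No relation between $m$ and $n$ is imposed.

**Assumption 2.** The mass estimates are exact, the collision-avoidance command is off, and $\sigma_1\operatorname{diam}S\le m\,v_{\max}$, where $v_{\max}$ is the speed limit. The robots start in the convex hull of $\bar S$.

Exact estimates are also assumed in the analysis of [1]. The robots remain in the convex hull, so the speed limit is never exceeded and the controller of [1] reduces to (1).

**Assumption 3.** The initial density $\rho_0$ is a positive Lipschitz probability density on $\bar S$.

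**TABLE I. Main Symbols**

| Symbol | Meaning |
|---|---|
| $\varepsilon,\ \eta$ | Kernel width and sampling error |
| $f,\ w_i$ | Mass distribution and share of robot $i$ |
| $\rho_*,\ \rho_s,\ u$ | Target density, limit density and limit velocity |
| $\mathcal E,\ \mathcal D$ | Relative entropy and dissipation |
| $g,\ \mathcal H$ | Gap function and its quadratic excess |
| $\omega(\delta)$ | $\delta\ln(1/\delta)$ |

### B. Overview of the Analysis

For infinitely fine sampling, $v_i=\nabla\ln\big(\phi_\varepsilon*(\mathbf 1_S\rho_*/f)\big)(p_i)$. This suggests the limit equation

$$\partial_s\rho+\operatorname{div}(\rho u)=0,\quad u=\nabla\ln\frac{\rho_*}{\rho}\ \text{ in }S,\qquad u\cdot\nu=0\ \text{ on }\partial S, \tag{3}$$

where $\nu$ is the outer normal. For constant $\rho_*$, this is the Neumann heat equation. We write $\rho_s$ for the solution starting from $\rho_0$, and $\lambda_1$ for the first positive Neumann eigenvalue of $-\Delta-\nabla\ln\rho_*\cdot\nabla$.

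The formal limit is unjustified wherever $f$ varies on the scale $\varepsilon$, as it may near the boundary, in clusters and in gaps. We do not exclude such defects. Instead, we show that their total effect is controlled by the relative entropy and its dissipation.

## III. Entropy Description of the Swarm

### A. Relative Entropy and Random Assignment

Write $\mathrm{KL}(\rho\|f)=\int_S\rho\ln(\rho/f)$. Lemmas 1–5 concern one configuration in the convex hull of $\bar S$ and one probability density $\rho$ on $S$, extended by zero. We suppose that $A^{-1}\le\rho\le A$ on $S$, that $\rho$ is $A$-Lipschitz there, and that $\delta$ is a number with

$$\mathcal E+\varepsilon^{1/2}\le\delta\le\bar\delta,\qquad \mathcal E:=\mathrm{KL}(\rho\|f). \tag{4}$$

In these lemmas, the small threshold $\bar\delta<1/e$ and the positive constants $c,C$ depend only on $S$ and $A$. Matrix norms are Frobenius norms.

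Draw a point $X$ with density $\rho$, and then a robot $J$ with $\mathbb P(J=i\mid X)=w_i(X)$. Write $\mathbb E_i$ for expectation given $J=i$, and set

$$Z=\frac{X-p_J}{\varepsilon},\qquad b_i=\frac{\mathbb E_iZ}{\varepsilon},\qquad \mathcal D=\mathbb E|b_J|^2 .$$

Thus $b_i$ is the velocity that robot $i$ would have if the target were $\rho$. Differentiating $f$ gives

$$\mathbb E[Z\mid X]=-\varepsilon\nabla\ln f(X),\qquad \mathbb E[ZZ^\top\mid X]=I+\varepsilon^2\frac{\nabla^2f}{f}(X). \tag{5}$$

The first lemma says that few robots belong to dense clusters.

**Lemma 1.** *We have*

$$\int_{\mathbb R^d}\min\{1,|f-\rho|^2\}+\int_S\Big(\ln\frac1{2Af}\Big)_+\le C\delta .$$

*Moreover, $\mu=\mu_1+\mu_2$ with $\mu_1,\mu_2\ge0$, where $\mu_1$ gives mass at most $C\varepsilon^d$ to each cube of side $\varepsilon$, and $\mu_2$ has total mass at most $C\delta$.*

*Proof:* See Appendix C. ∎

### B. Gap Function

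Define

$$f^\sharp(x)=\frac{1}{n(2\pi\varepsilon^2)^{d/2}}\sum_i e^{-|x-p_i|/\varepsilon},\qquad G=6+2\ln(1+f^\sharp),\qquad g=G-\ln f .$$

The function $g$ is large in the gaps of the swarm. The next lemma shows that $\varepsilon\sqrt{g(x)}$ controls the distance from $x$ to the robots that serve it.

**Lemma 2.** *On $\mathbb R^d$, we have $g\ge1$, $|\ln f|\le g$, and*

$$\sum_iw_i(x)\exp\frac{4|x-p_i|^2}{9\varepsilon^2}\le e^{g(x)},\qquad \varepsilon|\nabla\ln f|\le\tfrac32\sqrt g. \tag{6}$$

*The function $\varepsilon\sqrt g$ is $2$-Lipschitz, and it is at most $C$ on $\bar S$. There is a constant $K=K(S,A)\ge1$ such that*

$$\int_S(g-K)_++\int_S(G-K)_+^2\le C\delta. \tag{7}$$

*Proof:* See Appendix C. ∎

Put $\hat g=(g-K)_+\mathbf 1_S$ and $\mathcal H=\int\hat g^2$. Jensen's inequality and (6) give

$$\mathbb E[|Z|^2\mid X]\le\tfrac94\,g(X), \tag{8}$$

so $\mathbb E|Z|^2\le C$. The entropy bounds $\int\hat g$, but the analysis will require $\mathcal H$.

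## IV. Diffusion Limit of the Meanshift Strategy

### A. Error Estimates

The first estimate compares the command $v_i$ with the limit velocity.

**Lemma 3.** *Suppose that $\eta\le1$ and that $\varphi=\ln(\rho_*/\rho)$ extends to $\mathbb R^d$ with $|\varphi|+|\nabla\varphi|\le N$ and $|\nabla^2\varphi|\le N\varepsilon^{-1/2}$, where $N\le A$. Then*

$$\mathbb E|v_J-b_J-\nabla\varphi(p_J)|^2\le C(N^2+\eta^2)\big(\omega(\delta)+\mathcal H\big)+C\eta^2 .$$

*Proof:* See Appendix C. ∎

The second estimate bounds the entropy produced when the robots and the density are deformed by the same vector field $U$. Define

$$\mathcal R(U)=\mathbb E\big[\varepsilon^{-1}Z\cdot(U(X)-U(p_J))-\operatorname{div}U(X)\big].$$

**Lemma 4.** *If $|\nabla U|\le1$ and $|\nabla^2U|\le\varepsilon^{-1/2}$ on $\mathbb R^d$, then $|\mathcal R(U)|\le C\omega(\delta)$.*

*Proof:* See Appendix C. ∎

The third estimate is the central one. It says that the gaps cannot concentrate without forcing the robots to move.

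**Lemma 5.** *Let $d\le3$. For every $\kappa>0$ there is a constant $C_\kappa=C_\kappa(S,A)$ such that*

$$\mathcal H\le\kappa\mathcal D+C_\kappa\,\omega(\delta).$$

*Proof:* See Appendix C. ∎

### B. Convergence Analysis

These estimates yield the main result. Here $f_s$ is the mass distribution at slow time $s$, and $\min F$ is the minimum over all configurations of $n$ robots.

**Theorem 1.** *Under Assumptions 1–3, there are constants $\delta_*,c,C>0$, depending only on $S,\rho_*,\rho_0$, with the following property. If*

$$\delta_0:=\mathrm{KL}(\rho_0\|f_0)+\varepsilon^{1/2}+\eta\le\delta_*,$$

*then the solution of (1) satisfies, for all $s\ge0$,*

$$\mathrm{KL}(\rho_s\|f_s)\le C\delta_0^{\,c}, \tag{9}$$

$$\big|F(\mathbf p(s))-\min F-\mathrm{KL}(\rho_*\|\rho_s)\big|\le C\delta_0^{\,c}. \tag{10}$$

*The same bounds hold for (2) at all multiples of $\tau$. In particular, $\lim_{s\to\infty}F(\mathbf p(s))\le\min F+C\delta_0^{\,c}$.*

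*Proof:* We treat (2) with constants independent of $\tau$. Letting $\tau\to0$ then gives the result for (1), whose vector field is smooth.

We first record two elementary facts. Let $\chi(r)=r-1-\ln r\ge0$. Since $\rho$ and $f$ both have mass one,

$$\mathrm{KL}(\rho\|f)=\int_S\rho\,\chi(f/\rho)+\int_{\mathbb R^d\setminus S}f. \tag{11}$$

Also $|\ln r|\le C(\chi(r)+\sqrt{\chi(r)})$. For probability densities $\rho,\rho'$ on $S$ with values in $[A^{-1},A]$, it follows that

$$\int_S\Big|\ln\frac\rho f\Big|\le C(\mathcal E+\sqrt{\mathcal E}),\qquad \mathrm{KL}(\rho'\|f)\le\mathcal E+C(1+\mathcal E)\|\rho'-\rho\|_\infty. \tag{12}$$

*Step 1: The reference flow.* At time $s$, we compare $f_s$ with the shifted density $\rho=\rho_{s+\varepsilon}$. Put

$$\mathcal E(s)=\mathrm{KL}(\rho_{s+\varepsilon}\|f_s),\qquad \delta(s)=\mathcal E(s)+\delta_0,$$

$$N=e^{-\lambda_1s},\qquad \alpha=N\min\{s+\varepsilon,1\}^{-1/2},$$

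so that $N\le\alpha\le N\varepsilon^{-1/2}$. By Lemma 6 in Appendix A, one constant $A$ works for all $s$, and $\varphi=\ln(\rho_*/\rho)$ extends to $\mathbb R^d$ with

$$\|\varphi\|_{C^1}\le CN,\qquad \|\varphi\|_{C^2}\le C\alpha,\qquad \|\varphi\|_{C^3}+\|\partial_s\nabla\varphi\|_\infty\le C\alpha\varepsilon^{-1/2}.$$

The same lemma and (12) give $\delta(0)\le C\delta_0$.

Let $\Phi$ be the flow of $u=\nabla\varphi$ over $[s,s+\tau]$. It maps $S$ onto $S$ and carries $\rho_{s+\varepsilon}$ to $\rho_{s+\tau+\varepsilon}$. Write $\Phi(x)=x+\tau U(x)$. Since $\tau\le\varepsilon^2$, the flow equation and its first two spatial derivatives give

$$|\nabla U|\le C\alpha,\qquad |\nabla^2U|\le C\alpha\varepsilon^{-1/2},\qquad |U-u|\le CN\varepsilon. \tag{13}$$

*Step 2: One control step.* Suppose that $\delta(s)\le\bar\delta$, so that (4) holds. Jensen's inequality gives

$$\ln f_{s+\tau}(\Phi(x))\ge\ln f_s(x)+\sum_iw_i(x)\ln\frac{\phi_\varepsilon(\Phi(x)-p_i-\tau v_i)}{\phi_\varepsilon(x-p_i)} .$$

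Changing variables by $\Phi$, we obtain

$$\mathcal E(s+\tau)-\mathcal E(s)\le\mathbb E\Big[\frac{|\varepsilon Z+\tau(U(X)-v_J)|^2-|\varepsilon Z|^2}{2\varepsilon^2}-\ln\det(I+\tau\nabla U(X))\Big].$$

Set $y_i=v_i-b_i-U(p_i)$ and $y'=U(X)-U(p_J)$. Then $U(X)-v_J=y'-b_J-y_J$ and $\mathbb E|y'|^2\le C\varepsilon^2\alpha^2$. Expanding the square and using $\tau\le\varepsilon^2$ yields

$$\begin{aligned}\frac{\mathcal E(s+\tau)-\mathcal E(s)}{\tau}&\le\mathcal R(U)-\mathcal D-\mathbb E[b_J\cdot y_J]+\tfrac12\mathbb E|y'-b_J-y_J|^2+C\tau\alpha^2\\&\le\mathcal R(U)-\tfrac14\mathcal D+C\,\mathbb E|y_J|^2+C\varepsilon^2\alpha^2 .\end{aligned}$$

By (13), Lemmas 3 and 4, and $\eta\le\delta$, the last line is at most

$$-\tfrac14\mathcal D+C(N^2+\eta^2)\mathcal H+C(\alpha+\eta)\,\omega(\delta).$$

We now apply Lemma 5 with a fixed small $\kappa$, so that $-\frac14\mathcal D$ absorbs the resulting multiple of $\mathcal D$. Hence

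$$\delta(s+\tau)\le\delta(s)+C\tau(\alpha(s)+\eta)\,\omega(\delta(s)). \tag{14}$$

*Step 3: Iteration.* Taking logarithms in (14) gives

$$\ln\frac1{\delta(s+\tau)}\ge\big(1-C\tau(\alpha(s)+\eta)\big)\ln\frac1{\delta(s)} .$$

Let $s_1$ be the first multiple of $\tau$ that exceeds $1/\delta_0$. The sum of $\tau(\alpha+\eta)$ over the steps up to $s_1$ is at most $C$, and each factor above is at least $1/2$ when $\delta_*$ is small. The product of the factors is therefore at least some $c>0$. For small $\delta_*$, induction gives $\delta(s)\le(C\delta_0)^c\le\bar\delta$ for $s\le s_1$. Removing the shift by (12) and Lemma 6 proves (9) up to $s_1$.

*Step 4: Later times.* On the convex hull of $\bar S$, we have $|\nabla\ln f|\le C\varepsilon^{-2}$. Assumption 1 therefore gives

$$F=F_0+\mathrm{KL}(\rho_*\|f)+O(\eta), \tag{15}$$

where $F_0$ does not depend on the configuration. Moreover, Jensen's inequality gives

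$$F(\mathbf p(s+\tau))-F(\mathbf p(s))\le\frac1{2m\varepsilon^2}\sum_{i,k}w_i(q_k)\big(|\bar q_i-p_i-\tau v_i|^2-|\bar q_i-p_i|^2\big)\le0 .$$

For $s\ge s_1$, Lemma 6 gives $\|\rho_s-\rho_*\|_\infty\le C\delta_0$. Thus (12) and (15) imply

$$\mathrm{KL}(\rho_*\|f_s)\le\mathrm{KL}(\rho_*\|f_{s_1})+C\eta\le C\delta_0^{\,c}.$$

Applying (12) once more proves (9) for all $s$.

Projecting the robots onto the convex hull does not increase $F$. Hence (15) and the last display give $-C\eta\le\min F-F_0\le C\delta_0^{\,c}$. Finally,

$$\mathrm{KL}(\rho_*\|f_s)-\mathrm{KL}(\rho_*\|\rho_s)=\int_S\rho_*\ln(\rho_s/f_s)=O(\delta_0^{\,c/2})$$

by (12). This proves (10) after $c$ is halved. ∎

By Pinsker's inequality, (9) also bounds $\|f_s-\rho_s\|_{L^1(\mathbb R^d)}$. In particular, only a vanishing part of the mass lies outside the shape at any time.

## V. Performance Evaluation

This section evaluates the controller analytically.

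### A. Formation Time

Suppose that $\rho_0\ne\rho_*$, and fix a tolerance $0<\vartheta<\mathrm{KL}(\rho_*\|\rho_0)$. The formation time $T_\vartheta$ is the first physical time at which $F\le\min F+\vartheta$. Along (3),

$$\frac{d}{ds}\mathrm{KL}(\rho_*\|\rho_s)=-\int_S\rho_*|u|^2 .$$

Hence there is a unique $s_\vartheta$ with $\mathrm{KL}(\rho_*\|\rho_{s_\vartheta})=\vartheta$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let the robots start independently with density $\rho_0$. If $\varepsilon\le1\le n\varepsilon^d$, then*

$$\mathbb E\,\mathrm{KL}(\rho_0\|f_0)\le C\Big(\varepsilon+\frac1{n\varepsilon^d}\Big). \tag{16}$$

*Suppose that $\beta\to\infty$, $n\beta^{-d/2}\to\infty$ and $\beta h\to0$. Then, in probability, $\sup_s\mathrm{KL}(\rho_s\|f_s)\to0$ and*

$$T_\vartheta=\frac{2\beta m}{\sigma_1}\big(s_\vartheta+o(1)\big).$$

*Likewise, EM needs $2\beta(s_\vartheta+o(1))$ iterations. If $\rho_0/\rho_*$ is not orthogonal in $L^2(\rho_*)$ to the eigenspace of $\lambda_1$, then*

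$$s_\vartheta=\frac{1}{2\lambda_1}\ln\frac1\vartheta+O(1)\qquad\text{as }\vartheta\to0 .$$

*Proof:* See Appendix B. ∎

For a generic initial density and a small fixed tolerance, the formation time is thus approximately

$$\frac{\beta m}{\sigma_1\lambda_1}\ln\frac1\vartheta .$$

Adding robots to a dense swarm does not shorten this time, and narrowing the kernel lengthens it. The geometry enters through $\lambda_1$, which equals $\pi^2/a^2$ for a uniformly sampled segment of length $a$.

### B. Role of the Hypotheses

The next result shows that a sparse swarm cannot satisfy the conclusion of Theorem 1. It also shows that a dense swarm can freeze if its initial state is close to $\rho_0$ only in the Wasserstein distance $W_1$.

**Theorem 3.** *Let $S$ and $\rho_0$ satisfy Assumptions 1 and 3.*

*(a) If $\varepsilon\to0$ and $n\varepsilon^d$ stays bounded, then $\liminf\|f-\rho_0\|_{L^1(\mathbb R^d)}>0$ for every choice of configurations.*

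*(b) Let $S=(0,1)$ and $\rho_*=1$. There are solutions of (1) with $\varepsilon\to0$, $\eta\to0$ and $n\varepsilon\to\infty$ such that $\sup_{s\ge0}W_1(\mu_s,\rho_0)\to0$.*

*Proof:* See Appendix B. ∎

## VI. Conclusion

Under Assumptions 1–3, a dense, randomly placed swarm driven by the meanshift command follows a diffusion reflected at the boundary of the shape. This law holds uniformly in time, brings the error metric near its global minimum, and determines the formation time. The analysis does not cover initial densities that vanish on part of the shape, shapes with corners, or active collision avoidance. The exponent in Theorem 1 has not been optimized, and the case $d\ge4$, which matters for EM, remains open.

## Appendix A: Preliminary Lemmas

We use two standard results for smooth bounded domains.

**Lemma 6 (Parabolic estimates).** *The ratio $r_s=\rho_s/\rho_*$ stays between the extreme values of $r_0$. For $k=1,2,3$,*

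$$\|r_s-1\|_{C^k(\bar S)}\le C\min\{s,1\}^{-(k-1)/2}e^{-\lambda_1s}.$$

*In particular, $\|\rho_{s+\varepsilon}-\rho_s\|_\infty\le C\varepsilon^{1/2}$. The function $\varphi=-\ln r_s$ has an extension to $\mathbb R^d$ with the same $C^k$ bounds, and $\|\partial_s\nabla\varphi\|_\infty$ obeys the bound for $k=3$.*

Indeed, $r$ solves $\partial_sr=\Delta r+\nabla\ln\rho_*\cdot\nabla r$ with the Neumann condition, so the maximum principle applies. The Gaussian bound on the heat kernel gives $\|r_s-r_0\|_\infty\le C\sqrt s$. The local Schauder estimates [22, Ch. IV] at scale $\sqrt s$ then give the bounds for $s\le1$, and the spectral gap gives the decay. The extension is obtained from the linear operator of [23, Ch. VI].

**Lemma 7 (Elliptic estimates).** *Let $\gamma$ be bounded on $S$, and let $\Delta\psi=\gamma-|S|^{-1}\int_S\gamma$ with $\partial_\nu\psi=0$. Then, for all $t>0$,*

$$\|\nabla\psi\|_1\le C\|\gamma\|_1,\qquad \|\nabla\psi\|_{H^1}\le C\|\gamma\|_2,\qquad \big|\{|\nabla^2\psi|>t\}\big|\le C\|\gamma\|_1/t,$$

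$$\|\nabla^2\psi\|_2^2\le\|\gamma\|_2^2+C\|\nabla\psi\|^2_{L^2(\partial S)} .$$

The first line follows from the Green function estimates [24] and Calderón–Zygmund theory [23, Ch. II]. The second follows from [25, Thm. 3.1.1.1]. Since $H^1(S)$ maps compactly into $L^2(S)$ and $L^2(\partial S)$, Ehrling's lemma gives, for every $\iota>0$,

$$\|\nabla\psi\|_{L^2(S)}+\|\nabla\psi\|_{L^2(\partial S)}\le\iota\|\gamma\|_2+C_\iota\|\gamma\|_1. \tag{17}$$

## Appendix B: Proof of Theorems

*Proof of Theorem 2:* Put $\bar n=n\varepsilon^d$ and $\bar f=\rho_0*\phi_\varepsilon$. On $S$ we have $c\le\bar f\le C$, so $\mathrm{KL}(\rho_0\|\bar f)\le C\|\rho_0-\bar f\|_1\le C\varepsilon$.

Fix $x\in S$ and let $r=f_0(x)/\bar f(x)$. This is a sum of independent terms in $[0,C/\bar n]$, and its mean is one. Hence $\operatorname{Var}r\le C/\bar n$, and Bernstein's inequality gives $\mathbb P(r<1/2)\le e^{-c\bar n}$.

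Let $\varepsilon D$ be the distance from $x$ to the nearest robot. Then $\ln(1/r)\le\ln(C\bar n)+D^2/2$ and $\mathbb P(D>y)\le e^{-c\bar ny^d}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\ln\frac1r=\mathbb E\chi(r)\le C\operatorname{Var}r+C(1+\ln\bar n)e^{-c\bar n/2}\le\frac C{\bar n}.$$

Integrating against $\rho_0$ proves (16).

In the stated limit, $\delta_0\to0$ in probability. The claims on $f_s$ and on the hitting times follow from (9), (10) and the strict decrease of $\mathrm{KL}(\rho_*\|\rho_s)$. One EM iteration lasts $\varepsilon^2=1/(2\beta)$ in slow time.

Finally, $\mathrm{KL}(\rho_*\|\rho_s)=\int_S\rho_*\chi(r_s)$ is comparable to $\|r_s-1\|^2_{L^2(\rho_*)}$. Under the non-orthogonality condition, the eigenfunction expansion shows that this is comparable to $e^{-2\lambda_1s}$. ∎

*Proof of Theorem 3:* (a) Suppose that $\|f-\rho_0\|_1\to0$ along a subsequence. Average over $x$ in a fixed closed ball inside $S$ and apply Markov's inequality. Along a further subsequence, this gives points $x_\varepsilon\to x_0\in S$ such that $B(x_\varepsilon,\varepsilon)$ contains a bounded number of robots and

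$$\int e^{-|y|}\,|f(x_\varepsilon+\varepsilon y)-\rho_0(x_0)|\,dy\to0 .$$

Let $\mu^\varepsilon$ put mass $(n\varepsilon^d)^{-1}$ at each point $(p_i-x_\varepsilon)/\varepsilon$. Then $\mu^\varepsilon*\phi_1(y)=f(x_\varepsilon+\varepsilon y)$, so $\int e^{-|y|}d\mu^\varepsilon$ is bounded. A vague limit $\mu^0$ therefore satisfies $\mu^0*\phi_1\equiv\rho_0(x_0)$. Uniqueness of the Laplace transform of $e^{-|y|^2/2}\mu^0$ shows that $\mu^0$ is a positive multiple of Lebesgue measure. However, its support in the open unit ball is finite, which is a contradiction.

(b) Divide $(0,1)$ into $M$ equal intervals. Stack the robots at the midpoints, with fractions tending to the $\rho_0$-masses of the intervals. Robots in one stack remain together.

For fixed $M$, let $\varepsilon,\eta\to0$ and $n\varepsilon\to\infty$. As a function of the stack positions $y\in[0,1]^M$, the quantity $2\varepsilon^2(F+\frac12\ln m)$ converges uniformly to $\int_0^1\min_j|x-y_j|^2dx$. The minimizers of this limit are the finitely many orderings of the midpoints. Since $F$ is non-increasing and the trajectories are continuous, the stacks remain within $o(1)$ of their starting points for all time. A diagonal sequence with $M\to\infty$ proves the claim. ∎

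## Appendix C: Proof of Lemmas

*Proof of Lemma 1:* We have $\chi(r)\ge c\min\{|r-1|,|r-1|^2\}$ for all $r>0$, and $\chi(r)\ge c\ln(1/r)$ for $r\le1/2$. With (11), this gives the first claim and also $\int f\,\mathbf 1_{\{f>2A\}}\le C\delta$.

Tile $\mathbb R^d$ by cubes of side $\varepsilon$. On a cube $\square$, we have $f\ge(2\pi e)^{-d/2}\varepsilon^{-d}\mu(\square)$. Let $\mu_2$ be the restriction of $\mu$ to the cubes where this lower bound exceeds $2A$. On such a cube, $\mu(\square)\le C\int_\square f\,\mathbf 1_{\{f>2A\}}$. Summing proves the second claim. ∎

*Proof of Lemma 2:* Since $\frac49r^2-\frac12r^2\le\frac92-r$, the sum in (6) is at most $e^{9/2}f^\sharp/f\le e^g$. Jensen's inequality then gives $\sum_iw_i|x-p_i|^2\le\frac94\varepsilon^2g$, which implies the gradient bound in (6).

Since $f\le e^{1/2}f^\sharp$, we have $\ln f\le G/2$. Hence $g\ge G/2\ge1$ and $|\ln f|\le g$. Next, $\varepsilon|\nabla G|\le2$, so $\varepsilon|\nabla g|\le\frac72\sqrt g$. This proves the Lipschitz bound. The bound $g\le C\varepsilon^{-2}$ on $\bar S$ follows from $|x-p_i|\le\operatorname{diam}S$.

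Split $f^\sharp=f_1^\sharp+f_2^\sharp$ according to Lemma 1. Then $f_1^\sharp\le C$ and $\int f_2^\sharp\le C\delta$. Thus $G\le C+2\ln(1+f_2^\sharp)$. Now (7) follows from $\ln(1+t)\le\min\{t,\sqrt t\}$ and the first claim of Lemma 1. ∎

The next two proofs use a consequence of (6). The variable $Y=(|Z|^2-9g(X))_+$ satisfies $\mathbb P(Y>y)\le e^{-4y/9}$, and $|Z|^2\le9K+9\hat g(X)+Y$. Define $Q=|Z|^2\min\{1,\varepsilon^{1/2}|Z|\}$. Then $Q\le C\hat g(X)+C\varepsilon^{1/2}(1+Y)^{3/2}$, and so

$$\mathbb EQ\le C\delta,\qquad \mathbb EQ^2\le C(\delta+\mathcal H),\qquad \mathbb E|Z|^4\le C(1+\mathcal H). \tag{18}$$

*Proof of Lemma 3:* We first estimate $\Sigma_i=\operatorname{Cov}(Z\mid J=i)$. The law of $(X,J)$ has relative entropy $\mathcal E$ with respect to the law $n^{-1}\phi_\varepsilon(x-p_i)$. By the chain rule and the maximum-entropy property of Gaussians,

$$\mathcal E\ge\tfrac12\mathbb E[\operatorname{tr}\Sigma_J-d-\ln\det\Sigma_J]\ge c\,\mathbb E\min\{T,T^2\},\qquad T:=|\Sigma_J-I| .$$

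Also $T\le2+\mathbb E[|Z|^2\mid J]$. With $\Lambda=5\ln(1/\delta)$, Jensen's inequality and the tail bound for $Y$ give

$$\mathbb ET^2\le C\Lambda\delta+4\,\mathbb E\big(2+|Z|^2-\Lambda/2\big)_+^2\le C\big(\omega(\delta)+\mathcal H\big). \tag{19}$$

Next, let $a=e^{\varphi(X)-\varphi(p_J)}$, which lies between two positive constants. The command for infinitely fine sampling is $\tilde v_i=\varepsilon^{-1}\mathbb E_i[aZ]/\mathbb E_ia$. Hence

$$\tilde v_i-b_i=\frac{\operatorname{Cov}(Z,a\mid J=i)}{\varepsilon\,\mathbb E_ia}.$$

Taylor's formula gives

$$a=1+\varepsilon\nabla\varphi(p_J)\cdot Z+O\big(\varepsilon N|Z|\min\{1,\varepsilon^{1/2}|Z|\}\big).$$

Increasing functions of $|Z|$ are positively correlated, so the remainder contributes $O(\varepsilon N\,\mathbb E_iQ)$ to the covariance. Therefore

$$|\tilde v_i-b_i-\nabla\varphi(p_i)|\le CN\big(|\Sigma_i-I|+\mathbb E_iQ+\varepsilon\,\mathbb E_i|Z|\big). \tag{20}$$

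Finally, let $q(X)$ be the sample point of the cell containing $X$, and set $a'=w_J(q(X))/w_J(X)$. Then

$$v_i=\varepsilon^{-2}\,\mathbb E_i[aa'(q(X)-p_i)]\big/\mathbb E_i[aa'] .$$

By Lemma 2, $|\nabla\ln w_J|\le C\varepsilon^{-1}(|Z|+\sqrt{g(X)})$ on the segment from $X$ to $q(X)$. Thus $|\ln a'|\le C\eta\varepsilon(|Z|+\sqrt{g(X)})\le C$. Comparing the two quotients gives

$$|v_i-\tilde v_i|\le C\eta\,\mathbb E_i\big[|Z|^2+g(X)\big].$$

Square this bound and (20), average over $J$, and apply (18) and (19). ∎

*Proof of Lemma 4:* By Taylor's formula, (5) and (18),

$$\mathcal R(U)=\varepsilon^2\int_S\rho\,\nabla U:\big(\nabla^2\ln f+\nabla\ln f\otimes\nabla\ln f\big)+O(\delta). \tag{21}$$

Integrate the first term by parts. By (6), its size is at most

$$C\varepsilon^{1/2}\int_S\sqrt g+C\varepsilon\int_{\partial S}\sqrt g .$$

On $S$, the function $z=(\sqrt g-\sqrt{K+1})_+$ satisfies $z+\varepsilon|\nabla z|\le3\hat g$ almost everywhere. The $L^1$ trace inequality gives $\varepsilon\int_{\partial S}z\le C\delta$. The first term of (21) is therefore $O(\delta)$.

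It remains to show that $\varepsilon^2\int_S|\nabla\ln f|^2\le C\omega(\delta)$. Let $f_j=\mu_j*\phi_\varepsilon$, with $\mu_j$ from Lemma 1. Where $g>K+1$, we have $\varepsilon^2|\nabla\ln f|^2\le C\hat g$. Elsewhere, $f\ge c$ and $\varepsilon|\nabla\ln f|\le C$, so

$$\varepsilon^2|\nabla\ln f|^2\le C\min\{1,\varepsilon^2|\nabla f|^2\}\le C\varepsilon^2|\nabla f_1|^2+C\varepsilon|\nabla f_2| .$$

The last term has integral at most $C\delta$.

Put $\bar\rho=\rho*\phi_\varepsilon$. Since $\rho$ is bounded and has bounded variation on $\mathbb R^d$,

$$\|\rho-\bar\rho\|_2^2+\varepsilon^2\|\nabla\bar\rho\|_2^2\le C\varepsilon .$$

Since $f_1\le C$, we have $|f_1-\rho|^2\le C\min\{1,|f-\rho|^2\}+Cf_2$. Thus $\|f_1-\bar\rho\|_2^2\le C\delta$.

Moreover, $f_1-\bar\rho$ is the convolution of $\phi_{\varepsilon/\sqrt2}$ with $(\mu_1-\rho)*\phi_{\varepsilon/\sqrt2}$. The latter function is bounded in $L^1$ and $L^\infty$, and hence in $L^2$. Splitting the Fourier integral at $\varepsilon^2|\xi|^2=\Lambda:=2\ln(1/\delta)$ gives

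$$\varepsilon^2\|\nabla(f_1-\bar\rho)\|_2^2\le C\Lambda\delta+C\Lambda e^{-\Lambda/2}\le C\omega(\delta).$$

This completes the proof. ∎

*Proof of Lemma 5:* We test the force balance of the swarm against a field whose divergence is an averaged version of $\hat g$. Fix $\theta\in(0,1/10)$, to be chosen at the end. Constants $C$ do not depend on $\theta$, whereas $c_\theta$ and $C_\theta$ may.

*Step 1: A slowly varying scale.* Let $y\in\bar S$ satisfy $g(y)\ge8K$, and put $a=\varepsilon\sqrt{g(y)}$. By Lemma 2, $g\ge g(y)/4$ on $B(y,a/4)$. Since $a\le C$ and $S$ is smooth,

$$\int_{B(y,a/4)}\hat g\ge c\,g(y)\,a^d. \tag{22}$$

In particular, $a\le C\delta^{1/d}$. Set $\ell_0=3\theta^{-1}\varepsilon\sqrt{8K}$ and

$$\ell(x)=\max\Big\{\ell_0,\ \max_{y\in\bar S}\big(3\theta^{-1}\varepsilon\sqrt{g(y)}-\theta|x-y|\big)\Big\},\qquad L=(\ell/\varepsilon)^2 .$$

The function $\ell$ is $\theta$-Lipschitz. It satisfies $\theta\ell\ge\varepsilon$ everywhere and $\theta\ell\ge3\varepsilon\sqrt g$ on $\bar S$.

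Fix a collar of $\partial S$ on which the normal reflection $R$ across $\partial S$ is a smooth involution. Since $\sup\ell\le C_\theta\delta^{1/d}$, we may choose $\bar\delta$ so that $\sup\ell$ is smaller than both $\theta$ and one tenth of the collar width.

Let $k_1$ be a smooth radial probability density supported in the unit ball, and put

$$k(x,y)=\ell(x)^{-d}k_1\big((y-x)/\ell(x)\big).$$

For a function $z$, let $\mathcal Az(x)$ be the mean of $|z|$ over $B(x,2\ell(x))$. On this ball, $\ell$ differs from $\ell(x)$ by at most $\ell(x)/5$. Hence $\mathcal A$ has norm at most $C$ on $L^1$, $L^\infty$ and $L^2$. We write $\mathcal M$ for the Hardy–Littlewood maximal operator.

*Step 2: Averaged gaps.* Define

$$\bar g(y)=\int_S\rho(x)\hat g(x)k(x,y)\,dx .$$

Fold it into $S$ by setting $\gamma=\bar g+(\bar g\circ R)|\det\nabla R|$, where the second term is zero off the collar. Put $\Gamma=\|\gamma\|_{L^2(S)}$. Then $\|\gamma\|_1\le C\delta$ and $\|\bar g\|_2\le C\Gamma$.

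We claim that $L\le C_\theta\mathcal M\bar g$ on $\{\ell>\ell_0\}$. For $x$ in this set, let $y$ attain the inner maximum, and put $l=3\theta^{-1}\varepsilon\sqrt{g(y)}$. Then

$$g(y)>8K,\qquad \ell(x)\le l,\qquad |x-y|\le l/\theta,\qquad \ell(y)\le\ell(x)+\theta|x-y|=l .$$

The mass in (22) is at least $c_\theta(l/\varepsilon)^2l^d$. The kernel $k$ spreads it within $B(y,2l)\subset B(x,2l/\theta)$, which proves the claim. Since $g\le L$ on $\bar S$, the maximal inequality gives

$$\mathcal H\le C\delta+C_\theta\Gamma^2,\qquad \int L|z|\le C_\theta\big(\|z\|_1+\Gamma\|z\|_2\big)\ \text{ for all }z. \tag{23}$$

It therefore suffices to bound $\Gamma^2$. Call a quantity *negligible* if, for every $\iota>0$, its size is at most $\iota\Gamma^2+C_{\iota,\theta}\,\omega(\delta)$.

*Step 3: The test field.* Let $\psi$ be given by Lemma 7. Extend it outside $S$ as $\psi\circ R$. Let $\zeta$ be the gradient of the extension, multiplied by a fixed cutoff that equals one on $S$ and on the inner half of the collar. The Neumann condition makes $\zeta$ continuous across $\partial S$. Hence $\zeta\in H^1(\mathbb R^d)$ and $\|\nabla\zeta\|_2\le C\Gamma$.

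For $t_0\ge1$, the weak-type bound in Lemma 7 gives

$$\|\nabla^2\psi\|_1\le C\delta+\int_\delta^{t_0}\frac{C\delta}t\,dt+\frac{C\Gamma^2}{t_0} .$$

With (17), this shows that the following quantities are negligible:

$$\|\zeta\|_1,\quad \|\nabla\zeta\|_1,\quad \|\zeta\|_2^2,\quad \Gamma\|\zeta\|_2,\quad \|\nabla\psi\|_{L^2(\partial S)}^2,\quad \Gamma\sqrt\delta. \tag{24}$$

Define

$$\xi(x)=\int k(x,y)\zeta(y)\,dy,\qquad \Xi(x)=\int k(x,y)\nabla\zeta(y)\,dy,\qquad V=\mathcal A(\nabla\zeta).$$

The field $\xi$ is Lipschitz, and $|\Xi|\le CV$. If $|x'-x|\le\theta\ell(x)$, then

$$|\xi(x')|\le C\mathcal A\zeta(x),\qquad |\nabla\xi(x')-\Xi(x)|\le C\theta V(x), \tag{25}$$

the latter wherever $\ell$ is differentiable at $x'$. To see this, differentiate $\xi(x')=\int\zeta(x'+\ell(x')z)k_1(z)\,dz$. Then use $|\nabla\ell|\le\theta$ and

$$|k(x',\cdot)-k(x,\cdot)|\le C\theta\,\ell(x)^{-d}\,\mathbf 1_{B(x,2\ell(x))}.$$

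Finally, $V(x)\le C\mathcal M(\nabla\zeta)(y)$ whenever $k(x,y)\ne0$. Therefore

$$\int_S\rho\hat gV\le C\int\bar g\,\mathcal M(\nabla\zeta)\le C\Gamma^2. \tag{26}$$

*Step 4: Force balance.* By (5), $\varepsilon^{-1}\mathbb E[\xi(X)\cdot Z]=-\int_S\rho\,\xi\cdot\nabla\ln f$. Integrating by parts and using $\ln f=G-g$ gives

$$\begin{aligned}&\int_S\rho g\operatorname{div}\xi+\varepsilon^{-1}\mathbb E\big[(\xi(X)-\xi(p_J))\cdot Z\big]\\&\quad=-\mathbb E[\xi(p_J)\cdot b_J]+\int_S\rho G\operatorname{div}\xi+\int_S\ln f\,\nabla\rho\cdot\xi-\int_{\partial S}\rho\ln f\,\xi\cdot\nu .\end{aligned} \tag{27}$$

*Step 5: The left side of (27).* Let $\mathcal F$ be the event $\varepsilon|Z|>\theta\ell(X)$. It implies $|Z|^2>9g(X)$. Hence (6) gives $\mathbb P(\mathcal F,\,|Z|>r\mid X)\le e^{-r^2/3}$ for all $r\ge0$.

Since $\theta\ell\ge\varepsilon$, (25) gives, for integers $j\ge1$,

$$\operatorname*{ess\,sup}_{B(x,j\varepsilon)}|\nabla\xi|\le C\varepsilon^{-d}\int_{B(x,(j+1)\varepsilon)}V .$$

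The contribution of $\mathcal F$ is thus at most $C\sum_jj^{d+2}e^{-(j-1)^2/3}\|V\|_1$, which is negligible. The same argument applies to $|\xi|^2$ with $(\mathcal A\zeta)^2$ in place of $V$. Together with (25) off $\mathcal F$, it gives

$$\mathbb E|\xi(p_J)|^2\le C\|\zeta\|_2^2. \tag{28}$$

Off $\mathcal F$, (25) yields

$$\varepsilon^{-1}(\xi(X)-\xi(p_J))\cdot Z=Z^\top\Xi(X)Z+O\big(\theta V(X)|Z|^2\big).$$

Set $\Theta(x)=\mathbb E[ZZ^\top\mathbf 1_{\mathcal F^c}\mid X=x]/g(x)$. This matrix is positive semidefinite, and its trace is at most $9/4$ by (8). Replacing $g$ by $\hat g$ in the resulting integrals costs $C\|V\|_1$. By (26), the left side of (27) therefore equals

$$\int_S\rho\hat g\,(I+\Theta):\Xi+O(\theta\Gamma^2)+\text{negligible}.$$

The dimension now enters. For $d\le3$,

$$|\Theta-I|^2\le(\operatorname{tr}\Theta)^2-2\operatorname{tr}\Theta+d\le\frac{57}{16}<1.9^2 .$$

Writing $I+\Theta=2I+(\Theta-I)$, we obtain

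$$\int_S\rho\hat g\,(I+\Theta):\Xi\ \ge\int_S\rho\hat g\,\big(2\operatorname{tr}\Xi-1.9|\Xi|\big)\ \ge\int\bar g\,\big(2\operatorname{div}\zeta-1.9|\nabla\zeta|\big).$$

On the part of the support of $\bar g$ outside $S$, the matrix $\nabla R$ is within $C\theta$ of an orthogonal matrix. There,

$$\nabla\zeta=\nabla R^\top(\nabla^2\psi\circ R)\nabla R+O(|\nabla\psi\circ R|).$$

After folding, the last integral is therefore

$$\int_S\gamma\,\big(2\Delta\psi-1.9|\nabla^2\psi|\big)+O(\theta\Gamma^2)+\text{negligible}.$$

Here $\int_S\gamma\Delta\psi\ge\Gamma^2-C\delta^2$. Also, by Lemma 7 and (24),

$$\int_S\gamma|\nabla^2\psi|\le\tfrac12\Gamma^2+\tfrac12\|\nabla^2\psi\|_2^2\le\Gamma^2+\text{negligible}.$$

Thus the left side of (27) is at least $(0.1-C\theta)\Gamma^2$, up to a negligible term.

*Step 6: The right side of (27).* By (28), the first term is at most $\kappa'\mathcal D+C\|\zeta\|_2^2/\kappa'$ for any $\kappa'>0$. By (7), the second is at most $C\|V\|_1+C\sqrt\delta\,\Gamma$, which is negligible. The third is at most $C\int L\,\mathcal A\zeta$, which is negligible by (23) and (24).

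For the boundary term, fix $x\in\partial S$ and put $O_x=I-2\nu(x)\nu(x)^\top$. For $|y-x|\le2\ell(x)$,

$$Ry=x+O_x(y-x)+O(\ell(x)^2),\qquad \nabla R(y)=O_x+O(\ell(x)).$$

Since $k_1$ is radial, $k(x,Ry)=k(x,y)+O(\ell(x)^{1-d})$. Folding the integral that defines $\xi(x)$ gives

$$\xi(x)=(I+O_x)\int_Sk(x,y)\nabla\psi(y)\,dy+O\big(\ell(x)\mathcal A\zeta(x)\big).$$

The first term is tangent to $\partial S$, so $|\xi\cdot\nu|\le C\ell\,\mathcal A\zeta$.

For fixed $y$, the points $x\in\partial S$ with $|x-y|\le2\ell(x)$ have surface measure at most $C\ell(y)^{d-1}$. By Fubini's theorem, the boundary term is at most

$$C\int_{\partial S}L\,\ell\,\mathcal A\zeta\le C\int L|\zeta| .$$

This is negligible by (23) and (24).

Now fix $\theta$ so that $C\theta\le0.05$ in Step 5. Steps 5 and 6 give $\Gamma^2\le40\kappa'\mathcal D+C_{\kappa'}\,\omega(\delta)$. Since $\kappa'$ is arbitrary, the lemma follows from (23). ∎
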